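# A Short Proof of a Corrected Limit Theorem for the Distributed Estimator of Market Beta

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu stated a normal limit theorem for the average of $k$ local estimators of market beta, each based on $d$ extreme observations, in a heavy-tailed linear tail model with tail dependence coefficient $\tau\in(0,1)$. The theorem is false as printed: its variance is too large, and it omits a bias term of order $1/d$. This paper gives a short, elementary proof of the corrected theorem. It assumes second-order tail conditions, a left-tail bound and a growth bound on $kd$, all implied by Zhu's hypotheses. The ratio $k/d$ is unrestricted, and the bias is negligible when $k=o(d)$. We also prove consistency for $\tau>0$ and show that it can fail for $\tau=0$.

**Keywords**

Market Beta, Distributed Statistical Inference, Heavy Tail, Tail Dependence, Order Statistics

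## 1. Introduction

When data cannot be pooled, a common remedy is to compute an estimator on each machine and average the results. Chen, Li and Zhou (2022) [1] analyze this procedure for the Hill estimator, and Daouia, Padoan and Stupfler (2021) [2] study weighted averages. Chen, Li and Zhou (2021) [3] treat further extreme value estimators by Gaussian approximation. Averaging reduces variance but leaves the local bias unchanged, which limits the useful number of machines; see Rosenblatt and Nadler (2016) [4].

Market beta describes how an asset responds to the market. Van Oordt and Zhou (2019) [5] introduced an estimator of this response under extreme conditions and proved its asymptotic normality for an undivided sample. Zhu [6] proposed the distributed version considered here.

Let $X$ and $Y$ have continuous survival functions

$$\bar F_X(u)=u^{-\alpha_x}l_x(u),\qquad \bar F_Y(u)=u^{-\alpha_y}l_y(u),\tag{1.1}$$

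where $\alpha_x,\alpha_y>0$ and $l_x,l_y$ vary slowly at infinity. Write $Q_X(s)=F_X^{\leftarrow}(1-s)$, and similarly $Q_Y$. The linear tail model states that, for some $\bar p\in(0,1)$,

$$Y=\beta X+\varepsilon\quad\text{on }\{X>Q_X(\bar p)\},\tag{1.2}$$

with $\varepsilon$ and $X$ independent given this event. We assume the existence of

$$\tau=\lim_{s\to0}\tau(s),\qquad \tau(s)=s^{-1}P\big(X>Q_X(s),\,Y>Q_Y(s)\big).\tag{1.3}$$

Suppose that $n=km$ independent copies of $(X,Y)$ are split equally among $k$ machines, and that the integers $k,m,d$ satisfy

$$k\to\infty,\qquad d\to\infty,\qquad p:=d/m\to0,\qquad m/\log k\to\infty.\tag{1.4}$$

Conditions (1.1)–(1.4) are in force throughout. On machine $j$, denote the observations by $(X_j^i,Y_j^i)$ and the decreasing order statistics by $X_j^{(i)}$ and $Y_j^{(i)}$. Put

$$\hat\gamma_j=\frac1d\sum_{i=1}^d\log\frac{X_j^{(i)}}{X_j^{(d+1)}},\qquad 
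\hat\tau_j=\frac1d\sum_{i=1}^m 1\{X_j^i>X_j^{(d+1)},\,Y_j^i>Y_j^{(d+1)}\}.$$

The local and distributed estimators are

$$\hat\beta_j=\hat\tau_j^{\,\hat\gamma_j}\,\frac{Y_j^{(d+1)}}{X_j^{(d+1)}},\qquad \hat\beta_D=\frac1k\sum_{j=1}^k\hat\beta_j .$$

If $X_j^{(d+1)}\le0$, we give $\hat\beta_j$ an arbitrary value.

For asymptotic normality we use the usual second-order condition. It requires a function $a_x(u)\to0$, eventually of one sign, such that for all $z>0$,

$$\lim_{u\to\infty}\frac{\bar F_X(uz)/\bar F_X(u)-z^{-\alpha_x}}{a_x(u)}=z^{-\alpha_x}\frac{z^{\rho\alpha_x}-1}{\rho/\alpha_x}.\tag{1.5}$$

We collect the distributional assumptions as follows.

**(H)** Condition (1.5) holds with $\rho<0$, and its analogue for $Y$ holds with $\rho'<0$. Moreover $0<\tau<1$, and $P(Y<-u)=O(P(Y>u))$ as $u\to\infty$.

The main theorem of [6], Theorem 2.2 there, assumes (H), a convergence rate $O(s^\theta)$ for the tail copula, and $kd=O(n^\zeta)$ with

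$$\zeta<\min\Big(\frac{2\theta}{1+2\theta},\frac{2\rho}{2\rho-1},\frac{2\rho'}{2\rho'-1},\frac2{3+\alpha_y}\Big).\tag{1.6}$$

(This bound excludes $\rho=0$ and $\rho'=0$, because $\zeta$ must be positive.) The stated conclusion is

$$\sqrt{kd}\,(\hat\beta_D-\beta)\xrightarrow{d}N\Big(0,\frac{\beta^2}{\alpha_x^2}\Lambda_0\Big),\qquad 
\Lambda_0=\frac1\tau+2\log\tau-\frac2\tau\log\tau-1-3(\log\tau)^2.\tag{1.7}$$

We show that (1.7) fails in every model satisfying these hypotheses. Our objective is therefore a simple proof of the correct limit theorem, with no added hypothesis.

Section 2 states the results, Section 3 gives two counterexamples, and Section 4 contains the proofs.

## 2. Main Innovations and Results

The contributions are the following.

- **A simpler proof.** The argument in [6] uses Gaussian process approximations for the empirical tail dependence function, the Hill estimator and the tail quantiles, together with several results of [5]. We use none of these. The local estimator is essentially a smooth function of three statistics of uniform variables. We compute their means and second moments, apply Taylor's formula, and use the classical central limit theorem once.
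- **The correct variance and bias, under weaker hypotheses.** The rate condition involving $\theta$ is dropped, and the range of $\zeta$ is enlarged.

Write $\gamma=1/\alpha_x$. For $0<\tau<1$, put $L=\log(1/\tau)$ and

$$\Lambda=\frac1\tau-1-L^2,\qquad b=\gamma(1-\tau)\Big(L-\frac1{2\tau}\Big)+\frac{\gamma^2\Lambda}2 .\tag{2.1}$$

Here $\Lambda>0$, since $e^L-1>L+L^2/2+L^3/6>L^2$.

**Theorem 2.1 (consistency).** *Assume (1.1)–(1.4) and $\tau>0$. Then $\hat\beta_D\xrightarrow{P}\beta$.*

**Theorem 2.2 (asymptotic normality).** *Assume (1.1)–(1.4), (H), and $kd=O(n^\zeta)$ with*

$$0<\zeta<\min\Big(\frac{2\rho}{2\rho-1},\frac{2\rho'}{2\rho'-1},\frac23,\frac2{2+\alpha_y}\Big).\tag{2.2}$$

*Then there are nonrandom numbers $b_n\to b$ such that*

$$\sqrt{kd}\,\Big(\hat\beta_D-\beta-\frac{\beta b_n}{d}\Big)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\frac{\beta^2}{\alpha_x^2}\Big(\frac1\tau-1-(\log\tau)^2\Big).\tag{2.3}$$

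**Corollary 2.3.** *The hypotheses of [6, Theorem 2.2] imply those of Theorem 2.2. Under the latter:*

1. *If $k/d\to c\in[0,\infty)$, then $\sqrt{kd}(\hat\beta_D-\beta)\xrightarrow{d}N(\beta b\sqrt c,\sigma^2)$.*
2. *If $b\ne0$, then $\sqrt{kd}(\hat\beta_D-\beta)\xrightarrow{d}N(0,\sigma^2)$ if and only if $k/d\to0$.*
3. *The limit relation (1.7) does not hold.*

There are two reasons for the discrepancy. The variance of the one-machine Gaussian limit is miscalculated in [6]. Also, the central limit theorem is applied there after noting that the standardized local mean is $o(1)$, whereas $o(k^{-1/2})$ is needed. The approximation that [6] takes from [3] itself assumes $\liminf\log d/\log k>1$.

We claim no novelty for the expression $\sigma^2$. As we recall it, this is the variance found in [5] for an undivided sample. It is derived independently below.

## 3. Examples

Both examples are analytic; no simulation is used.

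### 3.1. Variance and Number of Machines

Let $X$ have Student's $t$-distribution with four degrees of freedom, and let $Y=|X|$. Then (1.2) holds with $\beta=1$, $\varepsilon=0$ and any $\bar p\le1/2$. For large $u$,

$$\bar F_X(u)=\tfrac12\bar F_Y(u)=3u^{-4}-20u^{-6}+O(u^{-8}),$$

so $\alpha_x=\alpha_y=4$ and $\rho=\rho'=-1/2$. For $u\le1/2$ we have exactly $P(X>Q_X(u),Y>Q_Y(v))=\min(u,v/2)$. Hence $\tau=1/2$, every $\theta>0$ is admissible, and the hypotheses of [6] allow any $\zeta<2/7$. In this model

$$\Lambda\approx0.520,\qquad \Lambda_0\approx0.945,\qquad b=\frac{\log2-1}8+\frac{1-(\log 2)^2}{32}\approx-0.022 .$$

The choice $k=d^2$, $m=d^{10}$ is allowed, since $kd=n^{1/4}$. For this choice, (2.3) gives $\sqrt{kd}(\hat\beta_D-\beta)\to-\infty$ in probability. So correcting the variance alone does not repair (1.7).

### 3.2. Vanishing Tail Dependence

Theorem 2.1 of [6] also asserts consistency for $\tau=0$, provided that $\sqrt d/\log m\to\infty$ and $\sqrt d\,a_x(Q_X(p))$ has a finite limit. This case is false.

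Let $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent Student variables with four and three degrees of freedom. Then $\beta=1$, $\alpha_y=3>\alpha_x/2$, and $Q_Y(s)$ has order $s^{-1/3}$. Therefore

$$\tau(s)\le s^{-1}\bar F_X(Q_Y(s)/2)+P(\varepsilon>Q_Y(s)/2)=O(s^{1/3}).$$

Take $d=\lceil(\log m)^3\rceil$ and $k=\lceil\log m\rceil$. Then (1.4) and both extra conditions hold.

By Chebyshev's inequality, $X_j^{(d+1)}>Q_X(2p)>0$ and $Y_j^{(d+1)}>Q_Y(2p)$ except with probability $O(1/d)$. The probability that some observation on machine $j$ exceeds both quantiles is at most $2d\,\tau(2p)=O(dp^{1/3})$. Since $k(1/d+dp^{1/3})\to0$, all the $\hat\tau_j$ vanish with probability tending to one. Thus $P(\hat\beta_D=0)\to1$, although $\beta=1$.

## 4. Proof

We use the following standard facts.

**(a)** The function $Q_X$ is regularly varying at zero with index $-\gamma$. For each $\delta>0$ and all sufficiently small $u,u'$, it satisfies Potter's bound

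$$\Big|\log\frac{Q_X(u')}{Q_X(u)}-\gamma\log\frac u{u'}\Big|\le\delta\Big(1+\Big|\log\frac u{u'}\Big|\Big).$$

Under (1.5), $|a_x|$ is regularly varying with index $\rho\alpha_x$. The same statements hold for $Y$ with its own parameters. See de Haan and Ferreira (2006) [7, Section 2.3 and Appendix B].

**(b)** The $i$-th smallest of $m$ independent uniform variables on $(0,1)$ has law $\mathrm{Beta}(i,m+1-i)$. Given its value $u$, the smaller ones are distributed as an ordered uniform sample on $(0,u)$.

**(c)** For independent centered variables $\eta_i$ and $q\ge2$, Rosenthal's inequality [8] states that $E|\sum\eta_i|^q\le c_q\{(\sum E\eta_i^2)^{q/2}+\sum E|\eta_i|^q\}$.

**(d)** Consider rows of $k\to\infty$ i.i.d. variables, with bounded fourth moments and variance tending to $s^2>0$. By Lyapunov's theorem, the centered row sum divided by $\sqrt k$ converges in law to $N(0,s^2)$.

The variables $U=\bar F_X(X)$ and $V=\bar F_Y(Y)$ are uniform, and almost surely $X=Q_X(U)$ and $Y=Q_Y(V)$. Let $C(u,v)=P(U<u,V<v)$.

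Under the hypotheses of Theorem 2.2, fix $r$ such that

$$0<r<\min(|\rho|,|\rho'|,1,1/\alpha_y),\qquad \zeta<\frac{2r}{1+2r}.$$

This is possible by (2.2). Since $p=kd/n=O((kd)^{1-1/\zeta})$, there is $\kappa>0$ with

$$p^r=O\big((kd)^{-1/2-\kappa}\big).\tag{4.1}$$

We need two lemmas. The first concerns the model alone. Its limiting relations go back to [5], and the bound on the tail of $\varepsilon$ follows the idea in [6, Lemma 4.2]. We prove all of them here.

**Lemma 4.1.** *(i) If $\tau>0$, then $\beta>0$, $\alpha_x=\alpha_y=:\alpha$, and $Q_Y(s)/Q_X(s)\to\beta\tau^{-\gamma}$ as $s\to0$.*

*(ii) Under the hypotheses of Theorem 2.2, there is $c>0$ such that, as $s\to0$,*

$$Q_X(s)=cs^{-\gamma}(1+O(s^r)),\qquad Q_Y(s)=c\beta(\tau s)^{-\gamma}(1+O(s^r)).\tag{4.2}$$

*Moreover, uniformly on $(0,1]^2$,*

$$C(u,v)=\min(u,\tau v)+O\big((u+v)^{1+r}\big).\tag{4.3}$$

**Proof.** Throughout, $\varepsilon$ has its conditional law given $X>Q_X(\bar p)$.

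(i) If $\beta\le0$, then $\tau(s)\le P(\varepsilon>Q_Y(s))$ for small $s$, which gives $\tau=0$. So $\beta>0$, and conditioning on $\varepsilon$ yields

$$C(u,v)=E\min\Big\{u,\ \bar F_X\Big(\frac{Q_Y(v)-\varepsilon}\beta\Big)\Big\},\qquad u\le\bar p.\tag{4.4}$$

For fixed $\varepsilon$, the second entry of the minimum is asymptotic to $G(v):=\bar F_X(Q_Y(v)/\beta)$ as $v\to0$. Taking $u=v$, bounded convergence gives $\min(1,G(v)/v)\to\tau$. Taking $u=\bar p$ and using $C(\bar p,v)\le v$, Fatou's lemma gives $\liminf v/G(v)\ge1$. Hence

$$\bar F_X(Q_Y(v)/\beta)\sim\tau v=\tau\bar F_X(Q_X(v)).$$

As $\bar F_X$ is monotone and regularly varying, $Q_Y(v)/Q_X(v)\to\beta\tau^{-\gamma}$. In particular, the two indices agree.

(ii) Let $g=\log l_x$. By (1.5) and (a), $g(2u)-g(u)=O(u^{-\alpha r})$. Summing over $u,2u,4u,\dots$ shows that $\lim_i g(2^iu)$ exists and equals $g(u)+O(u^{-\alpha r})$. By slow variation, this limit does not depend on $u$. So for some $c>0$,

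$$\bar F_X(u)=(u/c)^{-\alpha}(1+O(u^{-\alpha r})).$$

Setting $u=Q_X(s)$ proves the first relation in (4.2). The second follows in the same way, with its constant determined by (i).

Choose a bounded interval $I\subset(Q_X(\bar p),\infty)$ with $P(X\in I)>0$. For large $z$,

$$P(X\in I)\,P(|\varepsilon|>z)\le P(|Y|>z/2)=O(z^{-\alpha}).$$

Since $r<1$, it follows that $E|\varepsilon|^{\alpha r}<\infty$.

It suffices to prove (4.3) for small $u+v$. Put $y=Q_Y(v)$. The event $|\varepsilon|>y/2$ has probability $O(v)$. Outside this event, since $\alpha r<1$,

$$\bar F_X\Big(\frac{y-\varepsilon}\beta\Big)=\tau v\big(1+O(v^r+|\varepsilon/y|^{\alpha r})\big)=\tau v+O\big(v^{1+r}(1+|\varepsilon|^{\alpha r})\big).$$

Thus (4.4) differs from $\min(u,\tau v)$ by $O(uv+v^{1+r})$. $\square$

The second lemma concerns one machine, with transformed observations $(U_i,V_i)$, $i\le m$. Let $U_*$ and $V_*$ be the $(d+1)$-th smallest values in the two coordinates. With $\log_+=\max(\log,0)$, define

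$$T=\frac1d\sum_{i=1}^m1\{U_i<U_*,V_i<V_*\},\qquad H=\frac1d\sum_{i=1}^m\log_+\frac{U_*}{U_i},\qquad D=\log\frac{U_*}{V_*}.$$

Almost surely, $T$ is that machine's $\hat\tau_j$. Put

$$t=T/\tau-1,\qquad h=H-1,\qquad \ell=t+D+h\log\tau .$$

Moment bounds below are understood for all sufficiently large $n$. The proof uses a familiar leave-one-out device for ranks, and a monotonicity argument in the spirit of Ghosh (1971) [9].

**Lemma 4.2.** *(i) If $\tau>0$, the following variables are bounded in $L^q$ for every finite $q$:*

$$\sqrt d\,(T-\tau(p)),\quad \sqrt d\,h,\quad \sqrt d\,D,\quad e^{|D|},\quad U_*/p,\quad V_*/p .$$

*(ii) Under the hypotheses of Theorem 2.2, so is $\sqrt d\,t$, and*

$$E\ell=o(1/d)+O(p^r),\tag{4.5}$$

$$dE\ell^2\to\Lambda,\qquad dEt^2\to1/\tau-1,\qquad dE(ht)\to(1-\tau)L.\tag{4.6}$$

**Proof.** (i) Let $B$ have law $\mathrm{Beta}(d+1,m-d)$ or $\mathrm{Beta}(d,m-d)$. Then $EB^\lambda=\prod_i(1+\lambda/i)^{-1}$, where the product is over $d<i\le m$ or $d\le i<m$, respectively. In both cases $\sum1/i=-\log p+O(1/d)$ and $\sum1/i^2=O(1/d)$. Taking $\lambda=\pm\sqrt d$ gives

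$$E\exp\big(\sqrt d\,|\log(B/p)|\big)=O(1).\tag{4.7}$$

This proves the claims about $U_*$, $V_*$ and $D$. By (b), $H$ is distributed as a mean of $d$ independent standard exponential variables, so (c) proves the claim about $h$.

For $T$, introduce four sums, each nondecreasing in $u$ and $v$:

$$\begin{aligned}
S_1(u,v)&=\frac1d\sum_i1\{U_i<u\}, & S_2(u,v)&=\frac1d\sum_i1\{V_i<v\},\\
S_3(u,v)&=\frac1{\tau d}\sum_i1\{U_i<u,V_i<v\},\quad & S_4(u,v)&=\frac1d\sum_i\log_+(u/U_i).
\end{aligned}$$

Their values at $(U_*,V_*)$ are $1,\ 1,\ 1+t,\ 1+h$. Their means at a fixed $(u,v)$ are $u/p,\ v/p,\ C(u,v)/(\tau p),\ u/p$.

Write $S_a(p,p)=d^{-1}\sum_if_a(U_i,V_i)$ and $\xi_a=\sqrt d\,(S_a(p,p)-ES_a(p,p))$ for $a=1,\dots,4$. Since $Ef_a^q=O(p)$, (c) shows that each $\xi_a$ is bounded in every $L^q$. Moving the two thresholds one at a time gives

$$|T-\tau S_3(p,p)|\le|S_1(p,p)-1|+|S_2(p,p)-1|.$$

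Hence $\sqrt d\,|T-\tau(p)|\le|\xi_1|+|\xi_2|+|\xi_3|$, which completes (i).

(ii) By (4.3) and (4.1), $\sqrt d\,(\tau(p)-\tau)\to0$. This gives the bound on $\sqrt d\,t$.

*The mean.* We have $Eh=0$. Also $ED=0$, because $U_*$ and $V_*$ have the same law.

Let $U'$ and $V'$ be the $d$-th smallest coordinates among observations $2,\dots,m$. Each has law $\mathrm{Beta}(d,m-d)$, with mean exactly $p$. Observation 1 is counted in $T$ precisely when $U_1<U'$ and $V_1<V'$. By independence, (4.3) and (4.7),

$$ET=p^{-1}E\,C(U',V')=\tau-p^{-1}E(\tau V'-U')_++O(p^r).$$

If $\tau V'>U'$, then $|\log(U'/p)|$ or $|\log(V'/p)|$ exceeds $L/2$. By (4.7), this has probability $O(e^{-L\sqrt d/2})$. The Cauchy–Schwarz inequality now gives $p^{-1}E(\tau V'-U')_+=O(e^{-L\sqrt d/4})$, and (4.5) follows.

*The second moments.* For fixed real $x,y$, put

$$\Delta_a(x,y)=\sqrt d\,\big\{S_a(pe^{x/\sqrt d},pe^{y/\sqrt d})-S_a(p,p)\big\}.$$

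The means of $\Delta_1,\dots,\Delta_4$ tend to $x,y,y,x$. For $\Delta_3$ this uses (4.3), (4.1) and $\tau<1$.

Each variance is at most $p^{-1}$ times the mean square change in the corresponding $f_a$, and so is $O(d^{-1/2})$. Indeed, each indicator changes with probability $O(p/\sqrt d)$. The logarithmic term changes by $O(d^{-1/2})$, and only with probability $O(p)$. Thus $(\Delta_1,\dots,\Delta_4)\to(x,y,y,x)$ in probability.

On each cell of a finite rectangular grid, $\Delta_a$ lies between its values at two corners. The convergence in probability is therefore uniform on bounded squares. So we may substitute $x=\sqrt d\log(U_*/p)$ and $y=\sqrt d\log(V_*/p)$, which are tight by (4.7). Up to $o_P(1)$, the four relations become

$$-\xi_1=x,\qquad-\xi_2=y,\qquad\sqrt d\,t-\xi_3=y,\qquad\sqrt d\,h-\xi_4=x.$$

Since $\sqrt d\,D=x-y$, we obtain

$$\sqrt d\,(t,h,\ell)=\big(\xi_3-\xi_2,\ \ \xi_4-\xi_1,\ \ \xi_3-\xi_1-L(\xi_4-\xi_1)\big)+o_P(1).\tag{4.8}$$

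The remainder is bounded in $L^4$, so it also tends to zero in $L^2$.

Finally, $E\xi_a\xi_{a'}=p^{-1}Ef_af_{a'}+O(p)$, and this matrix converges to

$$\begin{pmatrix}1&\tau&1&1\\ \tau&1&1&\tau(1+L)\\ 1&1&1/\tau&1+L\\ 1&\tau(1+L)&1+L&2\end{pmatrix}.$$

Only the entries from $f_2f_4=\tau f_3f_4$ need a calculation. Since $C(pz,p)\le pz$, dominated convergence gives

$$\frac{Ef_2f_4}p=\int_0^1\frac{C(pz,p)}{pz}\,dz\to\int_0^1\frac{\min(z,\tau)}z\,dz=\tau(1+L).$$

From the matrix, $\xi_3-\xi_1$ and $\xi_4-\xi_1$ have limiting variances $1/\tau-1$ and $1$, and limiting covariance $L$. By (4.8),

$$dE\ell^2\to(1/\tau-1)-2L^2+L^2=\Lambda.$$

Likewise, $\xi_3-\xi_2$ has limiting variance $1/\tau-1$, and limiting covariance $(1-\tau)L$ with $\xi_4-\xi_1$. This proves (4.6). $\square$

From now on, a subscript $j$ indicates the machine.

**Proof of Theorem 2.1.** By (a) and Lemma 4.1(i), for each $\delta>0$ there is $s_\delta\in(0,1)$ such that, whenever $U_{*j},V_{*j}\le s_\delta$,

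$$|\hat\gamma_j-\gamma H_j|\le\delta(1+H_j),\qquad\Big|\log\frac{\tau^\gamma Y_j^{(d+1)}}{\beta X_j^{(d+1)}}-\gamma D_j\Big|\le\delta(1+|D_j|).$$

With Lemma 4.2(i), this gives $\hat\beta_1\xrightarrow{P}\beta$.

Let $A_j=\{U_{*j},V_{*j}\le s_1\}$. Hoeffding's binomial bound gives $P(A_j^c)\le2e^{-2m(s_1-p)^2}$ for $p<s_1$. By (1.4), all the $A_j$ occur with probability tending to one. Moreover,

$$0\le\hat\beta_11_{A_1}\le\beta\tau^{-\gamma}e^{1+(\gamma+1)|D_1|},$$

and the right side is bounded in $L^2$. Hence

$$E\Big|\frac1k\sum_j\hat\beta_j1_{A_j}-\beta\Big|\le E|\hat\beta_11_{A_1}-\beta|\to0,$$

which proves the theorem. $\square$

**Proof of Theorem 2.2.** Define the i.i.d. nonnegative variables

$$Z_j=\tau^{-\gamma}\,T_j^{\gamma H_j}e^{\gamma D_j},$$

and let $\bar Z$ be their average.

We first compare $\hat\beta_D$ with $\beta\bar Z$. Let $M=\max_j\max(U_{*j},V_{*j})$. Lemma 4.2(i) gives $EM^{1/\kappa}=O(kp^{1/\kappa})$, so $M=O_P(pk^\kappa)$. By (4.1) and $r<1$,

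$$\sqrt{kd}\,M^r\log d=O_P(d^{-\kappa}\log d)=o_P(1).$$

In particular, $M\to0$ in probability. When $M$ is small, (4.2) gives, uniformly in $j$,

$$\hat\gamma_j=\gamma H_j+O(M^r),\qquad Y_j^{(d+1)}/X_j^{(d+1)}=\beta\tau^{-\gamma}e^{\gamma D_j+O(M^r)}.$$

If $T_j=0$, then $\hat\beta_j=Z_j=0$. Otherwise $|\log T_j|\le\log d$. In both cases $\hat\beta_j=\beta Z_je^{O(M^r\log d)}$, and therefore

$$\hat\beta_D=\beta\bar Z\,\big(1+o_P((kd)^{-1/2})\big).\tag{4.9}$$

Next we expand $Z=Z_1$ in $w=(t,h,D)$. For $|w|\le1/2$,

$$\log Z=\gamma\{(1+h)\log(1+t)-Lh+D\}=\gamma(\ell+ht-t^2/2)+O(|w|^3).$$

Exponentiating gives

$$Z=1+\gamma\ell+\gamma\Big(ht-\frac{t^2}2\Big)+\frac{\gamma^2\ell^2}2+O\big(|w|^3(1+e^{\gamma D})\big).$$

This formula also holds for $|w|>1/2$, because $0\le Z\le\tau^{-\gamma}e^{\gamma D}$. By Lemma 4.2 and Hölder's inequality, the remainder has $L^4$ norm $O(d^{-3/2})$, and $\sqrt d\,(Z-1)$ is bounded in $L^4$. Inserting (4.5) and (4.6) yields

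$$EZ=1+\frac{b_n}d+O(p^r)\quad\text{with }b_n\to b,\qquad d\operatorname{Var}Z\to\gamma^2\Lambda.$$

By (d), $\sqrt{kd}\,(\bar Z-EZ)\xrightarrow{d}N(0,\gamma^2\Lambda)$. In particular, $\bar Z=O_P(1)$. Combining this limit with (4.1) and (4.9) proves (2.3). $\square$

**Proof of Corollary 2.3.** Condition (1.6) implies (2.2), since $2/(3+\alpha_y)$ is smaller than both $2/3$ and $2/(2+\alpha_y)$. By Theorem 2.2,

$$\sqrt{kd}\,(\hat\beta_D-\beta)=W_n+\beta b_n\sqrt{k/d},\qquad W_n\xrightarrow{d}N(0,\sigma^2).$$

As $\beta>0$, statements 1 and 2 follow. If the left side converges in law, the nonrandom shifts must be bounded, so the limit is a translate of $N(0,\sigma^2)$. But

$$\Lambda_0-\Lambda=2L\,(e^L-1-L)>0\qquad\text{for every }\tau\in(0,1).$$

Hence that limit cannot be the one in (1.7). $\square$
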